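# $k$-Submodular Functions as Noisy Submodular Functions: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noisy $k$-submodular maximization departs from ordinary submodular maximization in two ways: each element takes one of $k$ labels, and the oracle has multiplicative error. We ask whether the first can be absorbed into the second. For which $\epsilon$ is every $k$-submodular function an $\epsilon$-estimate of a nonnegative submodular function on element–label pairs? For monotone functions, we prove that the answer is exactly $\epsilon\ge\frac{k-1}{k+1}$, for every $k\ge2$. Equivalently, the factor $k$ obtained by averaging over random labels is optimal. For non-monotone functions, no $\epsilon<1$ suffices, even when $k=2$.

## 1. Introduction

A $k$-submodular function evaluates partial assignments of $k$ labels to a ground set $V$. Such an assignment is a subset of $V\times[k]$ with at most one pair per element. Nguyen & Thai (2020) studied maximizing these functions under a size constraint when the oracle is accurate only to a factor $1\pm\epsilon$. They call this problem Noisy **M$k$SC**.

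Their two applications have additional structure. In **Influence Maximization** with $k$ topics, the objective still makes sense when a user is seeded with several topics. In **Sensor Placement**, joint entropy still makes sense when a location receives several sensors. Both objectives are restrictions of ordinary submodular functions on $V\times[k]$.

An exact nonnegative extension of this kind need not exist (Singh et al., 2012), and Nguyen & Thai point to the difference between the two notions as a reason why submodular algorithms cannot be reused. But a model that already tolerates noise has no need for exactness. If every $k$-submodular function were close to a submodular one, the difference would be just one more source of oracle error. This paper determines how much error it amounts to.

**Our Contribution.** The *distortion* of a $k$-submodular function is the best factor within which a nonnegative submodular function on $V\times[k]$ approximates it. We find its worst-case value for every $k\ge 2$.

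- For **monotone** functions it is exactly $k$ (Theorem 1). The upper bound is a standard averaging argument. Our main result is the matching lower bound. It holds even when all marginal gains are $0$ or $1$ and the approximating function may be non-monotone.
- For **non-monotone** functions it is infinite (Theorem 2).
- For $\epsilon$-estimates of monotone functions it is exactly $k\frac{1+\epsilon}{1-\epsilon}$, so the effects of labels and noise multiply (Corollary 1).

**Organization.** Section 2 gives definitions and discusses earlier work. Sections 3 and 4 treat the monotone and non-monotone cases. Section 5 returns to Noisy **M$k$SC**, and Section 6 concludes. The appendix contains all deferred proofs.

## 2. Preliminaries

### 2.1. Problem Definition

A **$k$-set** is a set $\mathbf x\subseteq V\times[k]$ containing at most one pair $(e,i)$ for each $e\in V$. We write $\mathbf x(e)=i$ if this pair is present, and $\mathbf x(e)=0$ if there is none. Let $\mathbf x\sqcap\mathbf y=\mathbf x\cap\mathbf y$. Let $\mathbf x\sqcup\mathbf y$ be $\mathbf x\cup\mathbf y$ with every element that has two labels removed.

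A function $f$ on $k$-sets is **$k$-submodular** if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$$
for all $\mathbf x,\mathbf y$. It is **monotone** if it is nondecreasing under inclusion. All our $k$-submodular functions are nonnegative and satisfy $f(\emptyset)=0$. A function $F$ is an **$\epsilon$-estimate** of $g$ if $(1-\epsilon)g(\mathbf x)\le F(\mathbf x)\le(1+\epsilon)g(\mathbf x)$ for every $k$-set $\mathbf x$.

**Definition 1.** The **distortion** of $f$ is the infimum of all $D\ge1$ for which some submodular $g:2^{V\times[k]}\to\mathbb R_{\ge0}$ satisfies
$$g(\mathbf x)\le f(\mathbf x)\le D\,g(\mathbf x)\qquad\text{for every $k$-set }\mathbf x. \tag{1}$$

Up to rescaling $g$, condition (1) with $D=\frac{1+\epsilon}{1-\epsilon}$ says that $f$ is an $\epsilon$-estimate of $g$.

### 2.2. Related Work

**Reducing $k$-submodularity to submodularity.** The closest work is that of Singh et al. (2012). They reduce a class of bisubmodular problems to submodular maximization under a matroid constraint, and show that an exact extension may have to take negative values. Santiago & Shepherd (2019) study objectives that are submodular on all element–label pairs. Ward & Živný (2016) characterize $k$-submodularity and analyze uniformly random labelings. Our upper bound uses the same averaging idea, and we claim no novelty for it.

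**Extending partial functions.** Seshadhri & Vondrák (2014) and Bhaskar & Kumar (2018) study when a partial function has a submodular extension. The latter also formulate multiplicative approximate extension, of which Definition 1 is an instance.

A monotone $k$-submodular function is a *partial polymatroid* in the sense of Fritz & Chaves (2013). The entropic Bell inequality of Braunstein & Caves (1988) obstructs extension of such functions. Applied to two elements with two labels each, it gives a lower bound of $4/3$ against monotone $g$. We know of no earlier lower bound that grows with $k$.

**Noisy function optimization.** Horel & Singer (2016) study maximization of $\epsilon$-estimates of submodular functions. Nguyen & Thai (2020) and Zheng et al. (2021) do so for $k$-submodular functions. We compare the two classes of oracles themselves.

**Techniques.** Our hard function minimizes a count of points minus constraints, as in the predimension method of Hrushovski (1993). Combining such a count with expansion and truncation follows Balcan & Harvey (2011). The use of disjoint sets in place of monotonicity comes from non-monotone submodular maximization (Feige et al., 2011; Buchbinder et al., 2014). The extension in Section 4 is a form of box convolution (Fujishige & Patkar, 1994).

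## 3. Monotone Functions

We construct two families of $k$-sets. The sets $Y$ will have value about $|Y|/k$, and the sets $A$ will have value about $|A|$.

Each $A$ consists of one piece from each of many sets $Y$. The remaining pieces overlap so heavily that they fit in a set $U$ much smaller than $A$. A submodular function can condition on $U$ almost for free, which forces some $A$ to have low value. But $U$ contains all $k$ labels of its elements, so a $k$-set includes at most a $1/k$ fraction of it. We show that this is too little to force the same conclusion for a $k$-submodular function.

### 3.1. The ground set

**Parameters.** Fix a rational $\rho\in(1/k,1)$ and an integer $J\ge2$. Choose $\alpha\ge1$ and $\gamma>0$, and then an integer $\ell\ge1$, so that, with $\delta=(1-\rho)/\ell$,
$$(\rho-\gamma)\frac{\alpha}{1+\alpha}>\frac1k+2\gamma,\qquad 2\delta(1+2\alpha)\le\gamma. \tag{2}$$
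Choose integers $d_0,\dots,d_\ell$ with
$$d_\ell=J,\qquad d_{\ell-1}\ge2^\ell J,\qquad d_{i-1}\ge\frac{2\alpha}{\gamma}\,d_i\quad(1\le i<\ell). \tag{3}$$
A further parameter $n$ tends to infinity. All statements are for sufficiently large $n$, and hidden constants depend only on the parameters above.

**Types.** The *types* form a rooted tree. The types of depth $i\le\ell$ are the binary strings of length $i$. A string $\tau$ of length less than $\ell$ has the successors $\tau0$ and $\tau1$. A string $t$ of length $\ell$ has a single successor $t^*$, of depth $\ell+1$.

**Slots.** Each type $\tau$ has a finite set $X_\tau$ of *slots*, and each slot has a *target* in $\{0,1\}^\ell$. A slot of $X_\tau$ with target $t$ is *active* if $\tau$ is a prefix of $t$ (possibly $t$ itself) or $\tau=t^*$. The empty type has one slot for each target, and we identify that slot with its target.

Let $\sigma$ be a successor of a type $\tau$ of depth $i$. Define $S_\sigma\subseteq X_\tau$ as follows.

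- If $i<\ell$, it consists of the active slots whose target does not begin with $\sigma$.
- If $i=\ell$, it consists of all active slots.

To form $X_\sigma$, take a copy $\iota_p(X_\tau)$ for each point $p$ of the grid $\Gamma_\sigma=(\mathbb Z_{d_i})^{S_\sigma}$. Identify $\iota_p(s)$ with $\iota_{p'}(s)$ whenever $s\in S_\sigma$ and $p,p'$ agree outside coordinate $s$. The slot $\iota_p(s)$ has *origin* $s$ and inherits its target. Two different copies share at most one slot.

**Nodes.** A *name* is a member of $[n]\times\mathbb Z_k$. A *naming* of $X_\tau$ assigns to its slots names with pairwise distinct first coordinates.

- A *node* of type $\tau$ and depth at most $\ell$ is a naming of $X_\tau$ together with a *colour* in $\mathbb Z_J$. Nodes of depth $0$ are *roots*.
- A node of type $t^*$, called a *leaf*, is a naming of $X_{t^*}$. It has no colour.

Let $u$ be a non-root node with type $\sigma$ and naming $\nu$. For each $p\in\Gamma_\sigma$, it has a *parent* of the preceding type, with naming $\nu\circ\iota_p$. This parent has the colour of $u$ if $u$ is not a leaf, and colour $\sum_s p_s\in\mathbb Z_J$ if $u$ is a leaf. Children, ancestors and descendants are defined accordingly. Every node holds all the names of its ancestors.

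Suppose that $u$ has depth $i+1$ and holds the name $c$ in a slot $s'$ with origin $s$. Every parent that holds $c$ holds it in $s$. The identification rule determines how many such parents there are.

| Origin $s$ | Slot $s'$ | Parents of $u$ that hold $c$ |
|---|---|---|
| inactive | inactive | $1$ |
| active | active, $u$ not a leaf | $1$ |
| active | inactive (so $i<\ell$) | $d_i$, all of the same colour |
| active | active, $u$ a leaf | $J$, one of each colour |

*Table 1. Tracing a name upward.*

**Elements and labels.** Let $\Omega$ be the set of leaves. The group $\mathbb Z_k$ acts freely on $\Omega$ by adding a constant to the second coordinates of the names in all *active* slots. Let $V$ be the set of orbits. Numbering the $k$ leaves of each orbit identifies $\Omega$ with $V\times[k]$. Thus a $k$-set is a set of leaves that meets each orbit at most once.

**Lemma 1.** The descendants of any node form a tree. All nodes of depth $i\le\ell$ have the same number $L_i$ of children of each successor type. The size $m_i=|X_\tau|$ depends only on the depth $i$ of $\tau$.

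The *weight* of a node is the number of leaves below it, with weight $1$ for a leaf. By Lemma 1 it depends only on the depth $i$, and we denote it by $w_i$. We write $w(\mathcal T)$ for the total weight of a set $\mathcal T$ of nodes.

For a name $c$, a slot $s\in X_\tau$ at depth $i\le\ell$, and a colour $j$, the **cell** $C(c,s,j)$ consists of the nodes of type $\tau$ and colour $j$ that hold $c$ in $s$. Its size depends only on $i$ and is denoted by $N_i$. Put
$$M=N_0w_0/2^\ell.$$

For a root $v$, let $Y_v$ be the set of leaves below $v$, and let $Y_v^t$ be those of type $t^*$. Let $A_{c,t}$ be the set of leaves of type $t^*$ that hold $c$ in an active slot. Finally, let
$$U_{c,t,j}=\bigcup_{v\in C(c,t,j)}\big(Y_v\setminus Y_v^t\big).$$

**Lemma 2.**

(a) Every $Y_v$ and every $A_{c,t}$ is a $k$-set.

(b) For each $j$, the sets $Y_v^t$ with $v\in C(c,t,j)$ partition $A_{c,t}$. In particular, $|A_{c,t}|=M$.

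(c) We have $|U_{c,t,j}|\le M/J$. For fixed $c,t$, no orbit meets two of the $J+1$ sets $A_{c,t}$ and $U_{c,t,j}$, $j\in\mathbb Z_J$.

Both lemmas are proved in Appendix C.1.

### 3.2. An inequality for submodular functions

Call $Z,Z'\subseteq\Omega$ *aligned* if their intersections with each orbit are comparable under inclusion. The next proposition needs submodularity only for aligned pairs, which will be useful in Section 4.

**Proposition 1.** Let $G:2^\Omega\to\mathbb R_{\ge0}$ satisfy the submodular inequality for all aligned pairs. Suppose that $G(Z)\le|Z|$ for all $Z$, and that $G(Y_v)\le\rho w_0$ for all roots $v$. Then, for some $c,t$,
$$G(A_{c,t})\le\frac{J\rho+1}{J-1}\,M.$$

*Proof.* Put $\mu(v,t)=G(Y_v)-G(Y_v\setminus Y_v^t)$. Any two subsets of a $k$-set are aligned. Building $Y_v$ from its pieces one at a time therefore gives
$$\sum_t\mu(v,t)\le G(Y_v)\le\rho w_0. \tag{4}$$

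Fix $c,t$ and abbreviate $A=A_{c,t}$ and $U_j=U_{c,t,j}$. Starting from $U_j$, add the sets $Y_v^t$, $v\in C(c,t,j)$, one at a time. Just before $Y_v^t$ is added, the current set $Z$ satisfies $Z\cap Y_v=Y_v\setminus Y_v^t$. The pair $Z,Y_v$ is aligned: on leaves of type $t^*$ both lie in the $k$-set $A$, and on the other leaves $Z$ contains $Y_v$. So this step increases $G$ by at most $\mu(v,t)$, and
$$G(A\cup U_j)\le\frac MJ+\sum_{v\in C(c,t,j)}\mu(v,t). \tag{5}$$

By Lemma 2(c), the sets $A\cup U_j$ and $A\cup\bigcup_{j'<j}U_{j'}$ are aligned and intersect in $A$. Hence
$$\sum_jG(A\cup U_j)\ge(J-1)G(A)+G\Big(A\cup\bigcup_jU_j\Big)\ge(J-1)G(A). \tag{6}$$

There are $kn2^\ell$ pairs $(c,t)$ and $JknN_0$ roots. Combining (4)–(6),
$$(J-1)\sum_{c,t}G(A_{c,t})\le kn2^\ell M+JknN_0\,\rho w_0=kn2^\ell(1+J\rho)M.$$
Averaging over $(c,t)$ finishes the proof. $\square$

### 3.3. A $k$-submodular function that violates it

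**Description.** For a set $\mathcal T$ of nodes, let $\mathcal T_i$ be its part of depth $i$. Define its *cost* by
$$\Lambda(\mathcal T)=|\mathcal T_{\ell+1}|-\delta\sum_{i=0}^{\ell-1}w(\mathcal T_i).$$
The cost is additive over nodes. A root together with all its descendants costs $(1-\ell\delta)w_0=\rho w_0$.

Call $\mathcal T$ *closed* if it contains the children of each of its nodes. Suppose that a closed $\mathcal T$ lies in a union of disjoint descendant trees and has $y$ leaves. Then
$$w(\mathcal T_i)\le y\ \text{ for all }i,\qquad\text{and hence}\qquad\Lambda(\mathcal T)\ge\rho y. \tag{7}$$

We would like to value a set of leaves by the cheapest closed set containing it. Overlapping trees can have very negative cost, so we restrict the closed sets allowed.

A cell $C=C(c,s,j)$ of depth $i$ is *critical* if $i<\ell$ and $s$ is active. The *load* of $\mathcal T$ in this cell is $d_i|\mathcal T\cap C|/N_i$. Put
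$$\beta=\frac{\rho-\gamma}{\ell+3+4\alpha+J},\qquad K=\frac2\beta.$$
For $r\in\{1,2\}$, call $\mathcal T$ **$r$-sparse** if it is closed, has weight at most $rKM$, and has load at most $r\alpha$ in every critical cell. Closed subsets of $r$-sparse sets are $r$-sparse, and the union of two $1$-sparse sets is $2$-sparse.

For $Z\subseteq\Omega$, define
$$h_0(Z)=\min\Big(\{M\}\cup\{\Lambda(\mathcal T):\ \mathcal T\supseteq Z\text{ is $2$-sparse}\}\Big),\qquad h(Z)=h_0(Z)-h_0(\emptyset).$$

**Proposition 2.** The function $h$ is monotone, satisfies $h(\emptyset)=0$, and has the following properties.

(a) $h(\mathbf x)+h(\mathbf y)\ge h(\mathbf x\cap\mathbf y)+h(\mathbf x\cup\mathbf y)$ for all $k$-sets $\mathbf x,\mathbf y$.

(b) $h(\{u\})\le1$ for every leaf $u$, and $h(Y_v)\le\rho w_0$ for every root $v$.

(c) $h(A_{c,t})\ge(1-o(1))M$ for all $c,t$.

*Proof.* We use two claims, proved in Appendix C.3. The first says that sparse sets cannot be much cheaper than their size suggests.

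**Claim 1.** Every $2$-sparse $\mathcal T$ satisfies
$$\Lambda(\mathcal T)\ge\max\Big\{\beta\,w(\mathcal T),\ \max_{c,t}|\mathcal T\cap A_{c,t}|\Big\}-O(n^{-1/3}M).$$

The second says that optimal sets stay well inside the sparsity constraints. This is where the condition $\rho>1/k$ is needed.

**Claim 2.** Let $\mathbf x$ be a $k$-set with $h_0(\mathbf x)<M$. Then every $\mathcal T$ attaining $h_0(\mathbf x)$ is $1$-sparse.

Monotonicity and $h(\emptyset)=0$ follow from the definition.

For (a), it suffices to consider $h_0$. If $h_0(\mathbf x)=M$, then $h_0(\mathbf x)\ge h_0(\mathbf x\cup\mathbf y)$ and $h_0(\mathbf y)\ge h_0(\mathbf x\cap\mathbf y)$. The case $h_0(\mathbf y)=M$ is symmetric. Otherwise let $\mathcal T,\mathcal T'$ attain the two values. By Claim 2, their union and intersection are $2$-sparse. Thus
$$h_0(\mathbf x)+h_0(\mathbf y)=\Lambda(\mathcal T\cap\mathcal T')+\Lambda(\mathcal T\cup\mathcal T')\ge h_0(\mathbf x\cap\mathbf y)+h_0(\mathbf x\cup\mathbf y).$$

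For (b), note that $h_0(\emptyset)\le0$. By Claim 2, this value is attained by a $1$-sparse set $\mathcal T$. Let $\mathcal D$ be either a single leaf or a root with all its descendants. Its weight is $O(w_0)=O(M/n)$, whereas every cell has weight $\Theta(M)$ (Lemma 3 in Appendix C.2). So $\mathcal D$ is $1$-sparse. By (7), $\Lambda(\mathcal T\cap\mathcal D)\ge0$, and therefore
$$h(\mathcal D\cap\Omega)\le\Lambda(\mathcal T\cup\mathcal D)-\Lambda(\mathcal T)\le\Lambda(\mathcal D).$$
The right side is $1$ for a leaf and $\rho w_0$ for a root.

Part (c) follows from Claim 1, since $|A_{c,t}|=M$ and $h\ge h_0$. $\square$

### 3.4. The exact distortion

**Theorem 1.** Let $k\ge2$. Every **monotone** $k$-submodular function satisfies (1) with $D=k$ and a monotone $g$. For every $D_0<k$, there is a monotone $k$-submodular function, with all marginal gains in $\{0,1\}$, whose distortion exceeds $D_0$.

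*Proof.* The upper bound is proved in Appendix B.

For the lower bound, choose $\rho$ close to $1/k$ and $J$ large, so that $\frac{J-1}{J\rho+1}>D_0$. Let $f$ be the restriction of $h$ to $k$-sets. Since $\mathbf x\sqcup\mathbf y\subseteq\mathbf x\cup\mathbf y$, Proposition 2 shows that $f$ is monotone and $k$-submodular.

Suppose that $g$ satisfies (1). A nonnegative submodular function is subadditive, so Proposition 2(b) gives $g(Z)\le|Z|$ for all $Z$. It also gives $g(Y_v)\le\rho w_0$. By Propositions 1 and 2(c), some $c,t$ satisfy
$$(1-o(1))M\le f(A_{c,t})\le D\,\frac{J\rho+1}{J-1}\,M.$$
Hence the distortion exceeds $D_0$ for large $n$.

Finally, every $w_i$ with $i\le\ell$ is a multiple of $L_\ell$, which by (8) in Appendix C.1 is a multiple of $n-m_\ell$. Choose $n-m_\ell$ divisible by the denominator of $\delta$. Then $f$ is integer-valued. Its marginal gains lie in $[0,1]$ by Proposition 2, so they are $0$ or $1$. $\square$

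## 4. Non-Monotone Functions

Without monotonicity, two labels can simulate any number of labels.

**Description.** Fix $k\ge2$. Carry out the construction of Section 3 with an integer $q\ge2$ in place of $k$. This gives a set $\Omega$ with orbits of size $q$, and a function $h$. We now use $\Omega$ itself as the ground set, with $k$ labels.

Call a $k$-set $\mathbf y\subseteq\Omega\times[k]$ *consistent* if it uses only labels $1$ and $2$, and if $\mathbf y(u)=1$ implies $\mathbf y(u')=2$ for every other $u'$ in the orbit of $u$. In that case $I(\mathbf y)=\{u:\mathbf y(u)=1\}$ meets each orbit at most once. With $h_{\max}=h(\Omega)$, define
$$f(\mathbf x)=\min_{\mathbf y\text{ consistent}}\Big(h(I(\mathbf y))+h_{\max}\,|\mathbf x\triangle\mathbf y|\Big),$$
where $\triangle$ is the symmetric difference of sets of pairs. Then $f\ge0$, and $f(\mathbf x)=h(I(\mathbf x))$ for every consistent $\mathbf x$. In particular, $f(\emptyset)=0$.

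**Theorem 2.** For every $k\ge2$ and every $D_0$, there is a nonnegative $k$-submodular function whose distortion exceeds $D_0$.

*Proof.* Choose $q>D_0$, and then $\rho>1/q$ and $J$ with $\frac{J-1}{J\rho+1}>D_0$. The following claim is proved in Appendix D.

**Claim 3.** The function $f$ is $k$-submodular.

For $Z\subseteq\Omega$, let
$$\varphi(Z)=\bigcup_{u\in Z}\Big(\{(u,1)\}\cup\{(u',2):u'\ne u\text{ lies in the orbit of }u\}\Big).$$
If $Z$ meets each orbit at most once, then $\varphi(Z)$ is consistent and $f(\varphi(Z))=h(Z)$.

Suppose that $g$ satisfies (1), and put $G=g\circ\varphi$. The map $\varphi$ preserves unions. It acts separately on each orbit, so it also preserves intersections of aligned pairs. Hence $G$ satisfies the submodular inequality for aligned pairs. Subadditivity of $g$ and Proposition 2(b) give $G(Z)\le|Z|$ and $G(Y_v)\le\rho w_0$.

By Propositions 1 and 2(c), some $c,t$ satisfy
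$$(1-o(1))M\le f(\varphi(A_{c,t}))\le D\,G(A_{c,t})\le D\,\frac{J\rho+1}{J-1}\,M.$$
Hence the distortion exceeds $D_0$ for large $n$. $\square$

## 5. Consequences for Noisy M$k$SC

**Corollary 1.** Let $k\ge2$ and $0\le\epsilon<1$, and put
$$\epsilon^*=\frac{(k-1)+(k+1)\epsilon}{(k+1)+(k-1)\epsilon}.$$
Every $\epsilon$-estimate of a monotone $k$-submodular function is an $\epsilon^*$-estimate of a monotone submodular function on $V\times[k]$. No smaller constant can replace $\epsilon^*$, even if arbitrary nonnegative submodular functions are allowed.

*Proof.* We have $\frac{1+\epsilon^*}{1-\epsilon^*}=k\frac{1+\epsilon}{1-\epsilon}$, so the first statement follows from Theorem 1 by rescaling.

For the second, take the function $f$ from the proof of Theorem 1. Set $F=(1+\epsilon)f$ on the sets $A_{c,t}$, and $F=(1-\epsilon)f$ on all other $k$-sets. The latter include the singletons and the sets $Y_v$, because $M>w_0$. If $g\le F\le Dg$ on $k$-sets, then Proposition 1 applies to $g/(1-\epsilon)$ and yields
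$$D\ge(1-o(1))\,\frac{1+\epsilon}{1-\epsilon}\cdot\frac{J-1}{J\rho+1}.$$
The last factor can be made arbitrarily close to $k$. $\square$

For $\epsilon=0$ the threshold is $\frac{k-1}{k+1}$. With three labels, an *exact* $k$-submodular oracle can therefore require error arbitrarily close to $50\%$ when viewed as a submodular oracle. In contrast, the influence and entropy objectives of Section 1 have distortion $1$.

## 6. Conclusion

The worst-case distortion of a $k$-submodular function is exactly $k$ in the monotone case and is unbounded otherwise. Our examples are very large, since the number of slots grows like a tower of exponentials in $\ell$. We have not determined how quickly the distortion grows with $|V|$, or with the budget $B$ when (1) is required only on feasible $k$-sets. In the monotone case, Appendix B gives the upper bound $k(1-(1-1/k)^B)$.

## References

Balcan, M.-F. and Harvey, N. J. A. Learning submodular functions. In *STOC*, 2011.

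Bhaskar, U. and Kumar, G. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.

Braunstein, S. L. and Caves, C. M. Information-theoretic Bell inequalities. *Physical Review Letters*, 61, 1988.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. In *SODA*, 2014.

Feige, U., Mirrokni, V. S., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

Fritz, T. and Chaves, R. Entropic inequalities and marginal problems. *IEEE Transactions on Information Theory*, 59(2), 2013.

Fujishige, S. and Patkar, S. B. The box convolution and the Dilworth truncation of bisubmodular functions. Technical report, Universität Bonn, 1994.

Horel, T. and Singer, Y. Maximization of approximately submodular functions. In *NeurIPS*, 2016.

Hrushovski, E. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62, 1993.

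Nguyen, L. N. and Thai, M. T. Streaming $k$-submodular maximization under noise subject to size constraint. In *ICML*, 2020.

Santiago, R. and Shepherd, F. B. Multivariate submodular optimization. In *ICML*, 2019.

Seshadhri, C. and Vondrák, J. Is submodularity testable? *Algorithmica*, 69, 2014.

Singh, A., Guillory, A., and Bilmes, J. On bisubmodular maximization. In *AISTATS*, 2012.

Ward, J. and Živný, S. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4), 2016.

Zheng, L., Chan, H., Loukides, G., and Li, M. Maximizing approximately $k$-submodular functions. arXiv:2101.07157, 2021.

## A. Organization of the Appendix

The averaging upper bound is in Appendix B. The lemmas and claims of Section 3 are proved in Appendix C, and Claim 3 is proved in Appendix D.

## B. The Averaging Bound

Let $f$ be monotone and $k$-submodular. Let $\mathbf y$ give every element an independent uniform label, and put $g(Z)=\mathbb E[f(Z\cap\mathbf y)]$. On subsets of a fixed $\mathbf y$, the operations $\sqcap,\sqcup$ are intersection and union. Hence $g$ is monotone and submodular.

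Let $\mathbf x=\{u_1,\dots,u_b\}$ be a $k$-set. Each $u_i$ belongs to $\mathbf y$ independently with probability $1/k$. When it does, its marginal gain over $\{u_1,\dots,u_{i-1}\}\cap\mathbf y$ is at least its marginal gain over $\{u_1,\dots,u_{i-1}\}$. Summing gives $g(\mathbf x)\ge f(\mathbf x)/k$.

Also, $f(\mathbf x\cap\mathbf y)\le f(\mathbf x)$, and the left side vanishes when the intersection is empty. Therefore
$$\frac1k f(\mathbf x)\le g(\mathbf x)\le\Big(1-\big(1-\tfrac1k\big)^b\Big)f(\mathbf x)\le f(\mathbf x).\qquad\square$$

## C. Monotone Functions

### C.1. Structure of the construction

**Proof of Lemma 1.** Two different copies of $X_\tau$ in $X_\sigma$ share at most one slot, and every type has at least two slots. So the parents indexed by different grid points are distinct and share at most one name. If two different chains led from a node $v$ to the same descendant, some node would have two parents that both hold all the names of $v$. This is impossible, so the descendants form a tree.

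A slot that stays active is never identified with another before depth $\ell+1$. Thus, if $\tau$ is a prefix of $t$, the number of slots of $X_\tau$ with target $t$ is the product of the grid sizes along the path to $\tau$. By induction on the depth, the quantities $|S_\sigma|$, $|\Gamma_\sigma|$ and
$$|X_\sigma|=|\Gamma_\sigma|\big(|X_\tau|-|S_\sigma|+|S_\sigma|/d_i\big)$$
depend only on the depth $i$ of $\tau$.

Let
$$P(a,b)=k^{b-a}(n-a)(n-a-1)\cdots(n-b+1)$$
be the number of ways to extend a naming from $a$ slots to $b$ slots. A child of a given type is specified by a grid point $p$ and such an extension. For a leaf, $p$ must also have the correct coordinate sum. Hence
$$L_i=|\Gamma_\sigma|\,P(m_i,m_{i+1})\quad(i<\ell),\qquad L_\ell=\frac{|\Gamma_\sigma|}{J}\,P(m_\ell,m_{\ell+1}). \tag{8}$$
We also record that $N_i=P(1,m_i)$. $\square$

**Proof of Lemma 2.** (a) If a leaf holds $c$ in an active slot, no other leaf of its orbit holds $c$ at all. Indeed, the shift changes that name, and no other slot has the same first coordinate. This proves the statement for $A_{c,t}$. A leaf of $Y_v^t$ holds the name from slot $t$ of $v$ in an active slot, while every leaf of $Y_v$ holds that name. This proves the statement for $Y_v$.

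(b) For $v\in C(c,t,j)$ we have $Y_v^t\subseteq A_{c,t}$. Conversely, by Table 1, a leaf of $A_{c,t}$ has exactly one parent of colour $j$ that holds $c$. That parent has exactly one root ancestor holding $c$, and this root lies in $C(c,t,j)$. The size formula follows from $|Y_v^t|=w_0/2^\ell$.

(c) A leaf $u\in U_{c,t,j}$ holds $c$ in an inactive slot. Trace $c$ upward until the origin of its slot is active. The node reached has $d_i\ge2^\ell J$ parents holding $c$, for some $i<\ell$. Each of them is, or descends from, a root in $C(c,t,j)$. These roots are distinct because the parents share only one name. So $u$ lies in at least $2^\ell J$ of the sets $Y_v$ with $v\in C(c,t,j)$, and
$$|U_{c,t,j}|\le\frac{N_0w_0}{2^\ell J}=\frac MJ.$$

The inactive slot holding $c$ belongs to just one copy $\iota_p$, so it determines the colour $j$. Shifts do not change inactive slots. Hence no orbit meets $U_{c,t,j}$ for two values of $j$. Finally, these leaves have types different from $t^*$, so their orbits avoid $A_{c,t}$. $\square$

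### C.2. Counting and expansion

**Lemma 3.**

(a) Every cell has weight $N_iw_i=\Theta(M)$. The nodes holding two given distinct names have total weight $O(M/n)$.

(b) If $v$ does not hold $c$, then only an $O(1/n)$ fraction of its children, and of the leaves below it, hold $c$.

(c) Two distinct nodes of depth $i\le\ell$ have $O(L_i/N_i)$ common children. If they share no name, they have $O(L_i/(nN_i))$. If they lie in the same cell and $i<\ell$, they have at most $d_iL_i/N_i$ common children of each type.

*Proof.* (a) The roots have total weight $\Theta(nM)$. Every node lies in the trees of at least one and at most $O(1)$ roots. Within one such tree, each type has weight $\Theta(w_0)$. So each type has total weight $\Theta(nM)$. Prescribing the name in one slot selects a $1/(kn)$ fraction of a type, and prescribing two names selects an $O(n^{-2})$ fraction.

(b) In a uniformly random extension of the naming of $v$, each of the $O(1)$ new slots receives $c$ with probability $O(1/n)$. Apply this at each of the at most $\ell+1$ steps down to a random leaf.

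(c) Two nodes with a common child have the same type and share at most one name. If they share none, their common children of type $\sigma$ number at most
$$|\Gamma_\sigma|^2P(2m_i,m_{i+1})=O\!\left(\frac{L_i}{P(m_i,2m_i)}\right)=O\!\left(\frac{L_i}{nN_i}\right).$$
If they share one name, its slot determines the coordinate in which their grid points differ. Their common children of type $\sigma$ then number at most
$$|\Gamma_\sigma|(d_i-1)P(2m_i-1,m_{i+1})=O(L_i/N_i).$$
For $i<\ell$, the left side equals $(d_i-1)L_i/P(m_i,2m_i-1)$. This is at most $d_iL_i/N_i$, because $P(m_i,2m_i-1)=(1-O(1/n))N_i$. $\square$

Let $C=C(c,s,j)$ be a critical cell of depth $i$. Exactly one successor $\sigma$ of its type has $s\in S_\sigma$. Let $E$ be the set of children of type $\sigma$ of the nodes of $C$. The **region** $R$ of $C$ consists of $C$, $E$ and all descendants of $E$. Let $W$ be its number of leaves.

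For a name $c$, let $Q_c$ be the set of nodes of depth $\ell$ or $\ell+1$ that hold $c$ in an active slot.

**Lemma 4.**

(a) The trees rooted at the nodes of $E$ are disjoint. Moreover, $|E|=N_iL_i/d_i$ and $W=w(C)/(2d_i)=\Theta(M)$.

(b) The regions of the critical cells with name $c$, together with $Q_c$, partition the nodes that hold $c$.

(c) The leaves of $R$ form a union of orbits.

*Proof.* (a) By Table 1, each node of $E$ has exactly $d_i$ parents in $C$. Each proper descendant of a node of $E$ has only one parent holding $c$, so the trees are disjoint. The formulas follow from $W=|E|w_{i+1}$, $w_i=2L_iw_{i+1}$ and Lemma 3(a).

(b) A node holding $c$ in an active slot lies either in $Q_c$ or in one critical cell with name $c$. From a node holding $c$ in an inactive slot, the upward chain of nodes holding $c$ is unique until the origin of the slot becomes active. At that step, all parents holding $c$ belong to a single critical cell. The node lies in the region of this cell and in no other region with name $c$.

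(c) For a leaf, the cell found in (b), including its colour, is determined by the inactive slot that holds $c$. Shifts do not change inactive slots. $\square$

**Lemma 5.** Let $\mathcal T$ be $2$-sparse, let $\lambda$ be its load in $C$, and let $y$ be the number of leaves in $\mathcal T\cap R$. Then
$$y\ge\frac{\lambda}{1+\lambda}W,\qquad\Lambda(\mathcal T\cap R)\ge(\rho-\gamma)y,\qquad w(\mathcal T\cap R)\le(\ell+3+4\alpha)y.$$

*Proof.* Put $a=|\mathcal T\cap C|$. For $u\in E$, let $\deg(u)$ be the number of its parents in $\mathcal T\cap C$. By Lemmas 3(c) and 4(a),
$$\sum_{u\in E}\deg(u)=aL_i=\lambda|E|,\qquad\sum_{u\in E}\deg(u)^2\le aL_i+a^2\frac{d_iL_i}{N_i}=\lambda(1+\lambda)|E|.$$
By Cauchy–Schwarz, at least a $\lambda/(1+\lambda)$ fraction of $E$ has positive degree. Since $\mathcal T$ is closed, it contains the whole trees of these nodes. This gives the first inequality.

Consequently $w(\mathcal T\cap C)=2\lambda W\le2(1+2\alpha)y$. Apply (7) to $\mathcal T\cap(R\setminus C)$, which occupies at most $\ell+1$ depths. We obtain
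$$\Lambda(\mathcal T\cap R)\ge\rho y-2\delta(1+2\alpha)y,\qquad w(\mathcal T\cap R)\le(\ell+1)y+2(1+2\alpha)y.$$
Together with (2), these give the other two inequalities. $\square$

### C.3. Proofs of the claims

**Proof of Claim 1.** Put $\eta=n^{-1/3}$. Let $\mathcal T^c$ be the set of nodes of $\mathcal T$ that hold $c$, and call $c$ *heavy* if $w(\mathcal T^c)\ge\eta M$. Every node holds $O(1)$ names and $w(\mathcal T)=O(M)$, so there are $O(1/\eta)$ heavy names. Let $\mathcal L$ be the set of nodes of $\mathcal T$ that hold no heavy name.

By Lemma 3(a), the nodes holding at least two heavy names have total weight $O(\eta^{-2}M/n)=O(\eta M)$. Hence
$$\Lambda(\mathcal T)\ge\Lambda(\mathcal L)+\sum_{c\text{ heavy}}\Lambda(\mathcal T^c)-O(\eta M). \tag{9}$$

*The heavy parts.* Partition $\mathcal T^c$ as in Lemma 4(b). Let $y$ be the number of leaves in $\mathcal T\cap Q_c$. Nodes of depth $\ell$ have zero cost, so $\Lambda(\mathcal T\cap Q_c)=y$. All children of a depth-$\ell$ node in $\mathcal T\cap Q_c$ are among these $y$ leaves, and each such leaf has $J$ parents in $Q_c$. Thus $w(\mathcal T\cap Q_c)\le(J+1)y$. Adding the bounds of Lemma 5 over the regions gives
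$$\Lambda(\mathcal T^c)\ge\beta\,w(\mathcal T^c),\qquad\Lambda(\mathcal T^c)\ge|\mathcal T\cap A_{c,t}|\quad\text{for every }t. \tag{10}$$

*The remainder.* Let $v\in\mathcal L_i$ with $i\le\ell$. By Lemma 3(a), $|\mathcal L_i|=O(N_i)$. Since no name of $v$ is heavy, only $O(\eta N_i)$ nodes of $\mathcal L_i$ share a name with $v$. By Lemma 3(c), only $O(\eta L_i)$ children of $v$ have another parent in $\mathcal L_i$. By Lemma 3(b), only $O(L_i/(\eta n))=O(\eta L_i)$ children of $v$ hold a heavy name.

Every other child of $v$ belongs to $\mathcal L_{i+1}$ and has $v$ as its only parent in $\mathcal L_i$. Therefore
$$w(\mathcal L_{i+1})\ge w(\mathcal L_i)-O(\eta M).$$
With $z=|\mathcal L_{\ell+1}|$, it follows that $w(\mathcal L_i)\le z+O(\eta M)$ for every $i$. So $\Lambda(\mathcal L)\ge\rho z-O(\eta M)$ and $w(\mathcal L)\le(\ell+2)z+O(\eta M)$, which imply
$$\Lambda(\mathcal L)\ge\beta\,w(\mathcal L)-O(\eta M). \tag{11}$$

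Combining (9)–(11) gives $\Lambda(\mathcal T)\ge\beta w(\mathcal T)-O(\eta M)$. For heavy $c$, it also gives $\Lambda(\mathcal T)\ge|\mathcal T\cap A_{c,t}|-O(\eta M)$. For any other $c$, this second bound follows from the first, because $|\mathcal T\cap A_{c,t}|<\eta M$. $\square$

**Proof of Claim 2.** Since $\Lambda(\mathcal T)<M$, Claim 1 gives $w(\mathcal T)\le(1+o(1))M/\beta\le KM$. It remains to bound the loads.

Suppose that the load exceeds $\alpha$ in a critical cell $C=C(c,s,j)$ of depth $i$, with region $R$. By Lemma 5 and (2),
$$\Lambda(\mathcal T\cap R)\ge(\rho-\gamma)\frac{\alpha}{1+\alpha}W>\Big(\frac1k+2\gamma\Big)W. \tag{12}$$

Let $\mathcal T'$ consist of $\mathbf x$, the nodes of $\mathcal T\setminus R$, and all their descendants. It is a closed subset of $\mathcal T$, hence $2$-sparse. It contains $\mathbf x$ and agrees with $\mathcal T$ outside $R$. Its leaves in $R$ have three possible sources.

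1. *Leaves of $\mathbf x$.* Since $\mathbf x$ is a $k$-set, Lemma 4(c) shows that there are at most $W/k$ of them in $R$.

2. *Leaves below a node of $\mathcal T\setminus R$ that does not hold $c$.* All leaves of $R$ hold $c$. By Lemma 3(b), this source contributes $O(w(\mathcal T)/n)=O(M/n)$ leaves. This is at most $\gamma W$, because $W=\Theta(M)$.

3. *Leaves below a node of $\mathcal T\setminus R$ that holds $c$.* Every node on the chain from that node to the leaf holds $c$. By Table 1, the chain, read upward, passes through $E$, then $C$, then the critical cell $C^-=C(c,s^-,j)$, where $s^-$ is the origin of $s$. In particular, this case requires $i\ge1$. The chain's node in $C^-$ belongs to $\mathcal T$, since $\mathcal T$ is closed.

   Each node of $C$ has exactly one parent in $C^-$, and all nodes of $C^-$ have equally many children in $C$. By $2$-sparsity, $\mathcal T$ contains at most a $2\alpha/d_{i-1}$ fraction of $C^-$. By (3), at most $2\alpha N_i/d_{i-1}\le\gamma N_i/d_i$ nodes of $C$ therefore occur on these chains. Their children in $E$ have at most $\gamma N_iL_iw_{i+1}/d_i=\gamma W$ leaves below them.

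Only leaves have positive cost, so $\Lambda(\mathcal T'\cap R)\le(1/k+2\gamma)W$. By (12), $\Lambda(\mathcal T')<\Lambda(\mathcal T)$. This contradicts the optimality of $\mathcal T$. $\square$

## D. Non-Monotone Functions

**Proof of Claim 3.** Let $\mathbf y,\mathbf y'$ be consistent. We first check that their meet and join are consistent. Let $u\ne u'$ lie in the same orbit.

- If $(\mathbf y\sqcap\mathbf y')(u)=1$, then both give $u$ label $1$, so both give $u'$ label $2$.
- If $(\mathbf y\sqcup\mathbf y')(u)=1$, we may assume that $\mathbf y(u)=1$ and $\mathbf y'(u)\in\{0,1\}$. Then $\mathbf y(u')=2$. Also $\mathbf y'(u')\ne1$, since otherwise $\mathbf y'(u)=2$. So the join gives $u'$ label $2$.

We have $I(\mathbf y\sqcap\mathbf y')=I(\mathbf y)\cap I(\mathbf y')$ and $I(\mathbf y\sqcup\mathbf y')\subseteq I(\mathbf y)\cup I(\mathbf y')$. Proposition 2, applied with $q$ labels, gives
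$$h(I(\mathbf y))+h(I(\mathbf y'))\ge h(I(\mathbf y\sqcap\mathbf y'))+h(I(\mathbf y\sqcup\mathbf y')). \tag{13}$$

Next we verify the standard inequality
$$|\mathbf x\triangle\mathbf y|+|\mathbf x'\triangle\mathbf y'|\ge|(\mathbf x\sqcap\mathbf x')\triangle(\mathbf y\sqcap\mathbf y')|+|(\mathbf x\sqcup\mathbf x')\triangle(\mathbf y\sqcup\mathbf y')|. \tag{14}$$
Fix an element, with labels $a,a',b,b'$ in $\mathbf x,\mathbf x',\mathbf y,\mathbf y'$ respectively. Say that two labels *conflict* if they are distinct and nonzero.

- If neither $(a,a')$ nor $(b,b')$ conflicts, the operations act as intersection and union. For each indicator coordinate, (14) says that sorting two pairs of numbers does not increase their $\ell_1$ distance.
- If both conflict, the element contributes $0$ to the right side.
- If only $(a,a')$ conflicts, the right side receives the number of nonzero labels among $b,b'$. If exactly one is nonzero, the zero one contributes $1$ to the left side. If both are nonzero, they are equal, and one of $a,a'$ differs from them and contributes $2$. The case where only $(b,b')$ conflicts is symmetric.

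Finally, let $\mathbf y,\mathbf y'$ attain the minima defining $f(\mathbf x)$ and $f(\mathbf x')$. Their meet and join are candidates in the minima defining $f(\mathbf x\sqcap\mathbf x')$ and $f(\mathbf x\sqcup\mathbf x')$. Adding (13) to $h_{\max}$ times (14) gives
$$f(\mathbf x)+f(\mathbf x')\ge f(\mathbf x\sqcap\mathbf x')+f(\mathbf x\sqcup\mathbf x').\qquad\square$$
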